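\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[bookmarksnumbered, colorlinks, plainpages]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\EN}{\mathcal{E}_{\mathfrak{N}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title[Central limits in noncommutative probability spaces]{Central limits of successively independent random variables in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the central limit laws of bounded, symmetric, identically distributed random variables that are successively independent with respect to a trace. Fix a compactly supported symmetric law $\nu$ of variance one. A probability measure $\mu$ is the limit in distribution of $n^{-1/2}\sum_{j=1}^nx_j$, for some successively independent sequence of self-adjoint operators with law $\nu$, if and only if its first three moments are $0,1,0$ and
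\[
\int v\,(v-s)_+^2\,d\mu(v)\leq 2\int (v-s)_+\,d\mu(v)\qquad(s\in\R).
\]
Equivalently, $\mu$ has mean zero and variance one and dominates its zero bias transform in the convex order. We also compute the largest value $H(t)$ of $\mu([t,\infty))$ over this class. For $t\geq1$ it is the optimal bound on $\liminf_n\Prob(\sum_{j=1}^nx_j\geq t\sqrt n)$ for centered, successively independent, self-adjoint contractions. As $t\to\infty$, it is asymptotic to $e^2/2$ times the Gaussian tail.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(\M,\tau)$ is a noncommutative probability space, that is, a von Neumann algebra with a faithful normal tracial state. The \emph{law} of a self-adjoint $x\in\M$ is the probability measure $B\mapsto\tau(\chi_B(x))$, and $\Prob(x\geq t)$ is the mass it gives to $[t,\infty)$. A \emph{symmetry} is a self-adjoint unitary.

For a unital von Neumann subalgebra $\N$, let $\EN$ be the trace preserving conditional expectation onto $\N$. Self-adjoint operators $x_1,x_2,\ldots$ are \emph{successively independent over $\N$} if
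\[
\EN(yz)=\EN(y)\EN(z)
\]
for all $n$, all $y\in W^*(\N,x_{n+1})$ and all $z\in W^*(\N,x_1,\ldots,x_n)$. When $\N$ is not mentioned, it is $\mathbb{C}1$. We write $S_n=x_1+\cdots+x_n$, and $\mu_n$ for the law of $S_n/\sqrt n$.

Let $\mu$ be a centered probability measure on $\R$ with finite variance, and put
\[
\rho_\mu(s)=\int_{(s,\infty)}v\,d\mu(v)=-\int_{(-\infty,s]}v\,d\mu(v)\geq0 .
\]
By Fubini's theorem,
\begin{equation}\label{zb}
\int g'(s)\rho_\mu(s)\,ds=\int v\,g(v)\,d\mu(v)
\end{equation}
for every $g\in C^1(\R)$ such that $g'$ is nonnegative or $g'\rho_\mu$ is integrable. In particular, $\int\rho_\mu$ is the variance of $\mu$. When the variance is one, $\rho_\mu(s)\,ds$ is the \emph{zero bias transform} of $\mu$, introduced by Goldstein and Reinert \cite{GR}. We denote by $\CC$ the set of probability measures $\mu$ of mean zero and variance one such that
\begin{equation}\label{cx}
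\int k(s)\rho_\mu(s)\,ds\leq\int k\,d\mu\qquad\text{for every convex }k:\R\to[0,\infty).
\end{equation}

A finite positive measure $\pi$ on $\R^2$ is \emph{exchangeable} if it is invariant under the interchange of coordinates. An exchangeable probability measure with marginals $\mu$ is a \emph{self-coupling} of $\mu$. We write $\pi^\flat$ for the measure on $\R$ obtained by spreading the mass at $(v,v')$ uniformly between $v$ and $v'$:
\[
\int f\,d\pi^\flat=\int\!\!\int_0^1f(uv+(1-u)v')\,du\,d\pi(v,v').
\]
If $\pi$ is exchangeable with marginal $\pi_1$ and $k\geq0$ is convex, then
\begin{equation}\label{hh}
\int k\,d\pi^\flat\leq\int k\,d\pi_1 .
\end{equation}
The quadratic Wasserstein distance $W(\alpha,\beta)$ is the infimum of $(\E(X-Y)^2)^{1/2}$ over classical random variables $X,Y$ with laws $\alpha,\beta$. The following facts are standard.

\begin{lemma}\label{std}
{\rm (i)} For self-adjoint $x,y\in\M$ there is an exchangeable measure $\pi$ such that $\int f(v)g(v')\,d\pi=\tau(xf(y)xg(y))$ for bounded Borel functions $f,g$. It is the joint spectral measure of left and right multiplication by $y$ at the vector $x\in L^2(\M,\tau)$.

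{\rm (ii)} If two noncommutative probability spaces contain a common unital von Neumann subalgebra on which their traces agree, then both embed, preserving traces and identifying that subalgebra, in a third one, namely their amalgamated free product \cite{POP}.

{\rm (iii)} $W$ is a metric on the laws with finite second moment, and the infimum defining it is attained. Weak convergence together with convergence of second moments implies convergence in $W$ \cite[Chapter 7]{VIL}.
\end{lemma}

Junge and Zeng \cite{JZ} proved Bennett and Rosenthal inequalities for successively independent variables, and Sadeghi and Moslehian \cite{SM} obtained a Hoeffding inequality for them. If $a_j\leq x_j\leq b_j$, $b_j-a_j\leq2$ and $\EN(x_j)=0$, the latter reads
\begin{equation}\label{sm}
\Prob(|S_n|\geq t\sqrt n)\leq2e^{-t^2/2}\qquad(t>0).
\end{equation}
These estimates look like the classical ones, but there is no single limit law behind them. Successively independent symmetries of trace zero lead to the Gaussian law if they commute, to the semicircle law if they are free, and to the Bernoulli law $\frac12(\delta_{-1}+\delta_1)$ if they anticommute. This raises the question of exactly which laws can occur.

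Many examples come from central limit theorems that prescribe more of the joint distribution. We mention Speicher's theorem for mixed commutation signs \cite{SP}, the generalized Brownian motions of Bo\.zejko and Speicher \cite{BS}, and the graphon theorem of C\'ebron, Oliveira Santos and Youssef \cite{COY}. There the limit moments are sums over pair partitions, so the limit is symmetric.

The strongest restrictions known to us come from comparison with classical sums. Hein\"avaara \cite{HEI} showed that free convolution is dominated by classical convolution on functions with nonnegative fourth derivative. Kumar and Meka \cite[Theorem 9]{KM} extended the Golden--Thompson inequality for matrices to such functions. Combined with the method of Eaton and Pinelis \cite{PIN}, their theorem bounds $\Prob(S_n\geq t\sqrt n)$, for successively independent matrix symmetries of trace zero, by $2e^3/9\approx4.46$ times the Gaussian tail. These results do not say which laws are attained, and we have not found that question in the literature.

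We prove that the answer is $\CC$ whenever the summands have a common compactly supported symmetric law of variance one (Theorem \ref{CLT}). The limit need not be symmetric: it can be Gaussian on a half-line and consist of two atoms elsewhere. The proof rests on a commutative result, which says that the inequalities \eqref{cx} always come from a self-coupling through \eqref{hh} (Theorem \ref{REP}). We then find the exact upper envelope of the tails of the limit laws (Theorem \ref{TAIL}). It gives an optimal asymptotic form of \eqref{sm}, whose ratio to the Gaussian tail tends to $e^2/2\approx3.69$. Unlike the estimates quoted above, this bound concerns lower limits and logarithmic averages in $n$.

\section{Zero bias representation}

Goldstein and Reinert \cite{GR} represent a zero bias law as $\pi^\flat$, where $\pi$ is the law of a reweighted exchangeable pair. The reweighting usually changes the marginals. Here we decide when the marginals can be $\mu$ itself. Condition \eqref{cx} has been used before to obtain variance bounds \cite{DGLS}. Our decomposition into intervals was suggested by the description of extreme mean-preserving spreads in \cite{KMS}.

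Call a finite signed measure \emph{standard} if its moments of orders $0,1,2,3$ exist and equal $1,0,1,0$. For such a measure $\mu$ put
\[
K_s(v)=(v-s)_+\Big(1-\frac{v(v-s)}2\Big),\qquad D_\mu(s)=\int K_s\,d\mu .
\]
The difference $K_s(v)-K_{-s}(-v)$ is the cubic $(v-s)(1-v(v-s)/2)$, whose integral against $\mu$ is zero. Hence the reflection $\check\mu$ of $\mu$ satisfies
\begin{equation}\label{refl}
D_{\check\mu}(s)=D_\mu(-s).
\end{equation}
By dominated convergence and \eqref{refl}, $D_\mu$ is continuous and tends to zero at $\pm\infty$.

\begin{theorem}[Zero bias representation]\label{REP}
For a probability measure $\mu$ of mean zero and variance one, the following are equivalent:
\begin{itemize}
\item[(i)] $\mu\in\CC$;
\item[(ii)] $\mu$ is standard and $D_\mu\geq0$ on $\R$;
\item[(iii)] $\mu$ has a self-coupling $\pi$ with $\pi^\flat=\rho_\mu(s)\,ds$.
\end{itemize}
\end{theorem}

\begin{proof}
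Write $\rho=\rho_\mu$; it is a probability density. By \eqref{hh}, (iii) implies (i).

Assume (i). Taking $k(v)=|v|$ and using \eqref{zb}, we get $\int|v|^3d\mu\leq2\int|v|\,d\mu<\infty$. Taking $k(v)=(v-s)_+$ with $s\to-\infty$, and $k(v)=(s-v)_+$ with $s\to\infty$, we see that $\rho$ and $\mu$ have the same mean. Thus $\int v^3d\mu=2\int v\rho(v)\,dv=0$. For every standard probability measure, \eqref{zb} gives
\begin{equation}\label{D}
D_\mu(s)=\int(v-s)_+\,d\mu(v)-\int(v-s)_+\,\rho(v)\,dv,
\end{equation}
and (ii) follows.

Now assume (ii) and write $D=D_\mu$. By \eqref{D}, $D''=\mu-\rho$ in the sense of distributions, and $D$ is differentiable off the atoms of $\mu$.

\emph{Step 1: a supporting line.} For each $x$ there is $v_0>x$ such that $K_x\geq0$ on $(-\infty,v_0]$ and $K_x\leq0$ on $[v_0,\infty)$. Therefore
\begin{equation}\label{partial}
\int_{(-\infty,s]}K_x\,d\mu\geq0\qquad(x,s\in\R).
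\end{equation}
Indeed, the integrand is nonnegative if $s\leq v_0$, and otherwise the integral is at least $D(x)$.

Suppose that $s$ is not an atom of $\mu$, and let $F(x)=D(x)+\rho(s)x^2/2$. For $x<s$, Taylor's formula and the identity $\rho(u)-\rho(s)=\int_{(u,s]}v\,d\mu(v)$ give
\begin{align*}
&F(x)-F(s)-F'(s)(x-s)\\
&\qquad=\int_{(x,s]}(v-x)\,d\mu(v)-\int_x^s(u-x)(\rho(u)-\rho(s))\,du\\
&\qquad=\int_{(x,s]}\Big(v-x-\frac{v(v-x)^2}2\Big)d\mu(v),
\end{align*}
which is nonnegative by \eqref{partial}. The case $x>s$ follows by applying this to $\check\mu$, using \eqref{refl} and $\rho_{\check\mu}(-s)=\rho(s)$. So $F$ lies above its tangent at $s$ on the whole line.

\emph{Step 2: convex envelopes.} For $\kappa>0$, let $G_\kappa$ be the greatest convex minorant of $F_\kappa(x)=D(x)+\kappa x^2/2$, and let $O_\kappa$ be the open set $\{G_\kappa<F_\kappa\}$. The function $G_\kappa$ is affine on each component of $O_\kappa$. Since $G_\kappa(x)\geq\kappa x^2/2$, the components are bounded. For $s\in O_\kappa$, let $(l,r)=(l(s,\kappa),r(s,\kappa))$ be the component containing $s$. For $s\notin O_\kappa$, put $l=r=s$. Step 1 shows that
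\begin{equation}\label{inside}
s\in O_\kappa\ \text{ and }\ \mu(\{s\})=0\quad\Longrightarrow\quad\kappa<\rho(s).
\end{equation}

The chord formula for the convex envelope gives
\begin{align*}
e_s(\kappa)&:=G_\kappa(s)-\frac{\kappa s^2}2\\
&\phantom{:}=\inf\Big\{\theta D(x)+(1-\theta)D(y)+\frac\kappa2(s-x)(y-s)\Big\},
\end{align*}
where $x\leq s\leq y$, $0\leq\theta\leq1$ and $s=\theta x+(1-\theta)y$. The infimum is attained at $(x,y)=(l,r)$. Hence $e_s$ is concave, and $(s-l)(r-s)/2$ is a supergradient of $e_s$ at $\kappa$. Being convex in $s$ and concave in $\kappa$, the function $G_\kappa(s)$ is jointly continuous. It follows that $l$ and $r$ are semicontinuous, and in particular measurable.

We have $e_s(0+)=0$, because $D\geq0$ and $D(\pm\infty)=0$. If $s$ is not an atom, then $e_s(\kappa)=D(s)$ for $\kappa>\rho(s)$, by \eqref{inside}. For such $s$ we conclude that
\begin{equation}\label{layers}
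D(s)=\int_0^\infty\frac{(s-l)(r-s)}2\,d\kappa .
\end{equation}

\emph{Step 3: the coupling.} Choose $(s,\kappa)$ uniformly in the region $\{0<\kappa<\rho(s)\}$, which has area one. Let $(X,Y)$ be $(l,r)$ or $(r,l)$ according to an independent fair coin, and let $\pi$ be its law. By \eqref{inside}, the section $\{\rho>\kappa\}$ is, up to a countable set, the union of all components of $O_\kappa$ and of a set on which $l=r=s$. Replacing a function on a component by its average over that component does not change its integral. Hence $\pi^\flat=\rho(s)\,ds$.

It remains to identify the law of $X$. For $f\in C_c^\infty(\R)$, the error in the trapezoid rule on a component is
\[
\int_l^r\Big(\frac{f(l)+f(r)}2-f(s)\Big)ds=\int_l^rf''(s)\frac{(s-l)(r-s)}2\,ds .
\]
Sum over the components and integrate in $\kappa$. By \eqref{layers} and Fubini's theorem,
\[
\E f(X)-\int f\rho\,ds=\int f''D\,ds=\int f\,d\mu-\int f\rho\,ds .
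\]
Thus $X$ has law $\mu$, which proves (iii).
\end{proof}

\begin{corollary}\label{atoms}
Let $\mu\in\CC$, and let $(X,Y)$ have a law $\pi$ as in Theorem \ref{REP}.
\begin{itemize}
\item[(i)] No atom of $\mu$ has mass greater than $1/2$.
\item[(ii)] $\int v^4d\mu=2+\E XY\leq3$, with equality only for the Gaussian law.
\item[(iii)] If $\mu$ has finite support, then $X\neq Y$ almost surely, and every function $g$ on the support satisfies
\begin{equation}\label{equil}
\E\,\frac{g(X)-g(Y)}{X-Y}=\E\,Xg(X).
\end{equation}
\end{itemize}
\end{corollary}

\begin{proof}
Since $\pi^\flat$ has no atoms, the events $X=s$ and $Y=s$ are almost surely disjoint for each $s$. This gives (i) and the first assertion of (iii). To get \eqref{equil}, extend $g$ to a function in $C_c^1(\R)$ and use \eqref{zb}. With $g(v)=v^3$, formula \eqref{zb} gives $\int v^4d\mu=\E(X^2+XY+Y^2)$. If $\E XY=1$, then $X=Y$. In that case $\rho_\mu$ is the density of $\mu$, so $\rho_\mu'(s)=-s\rho_\mu(s)$.
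\end{proof}

\begin{remark}\label{examples}
One can take $Y=X$ for the Gaussian law and $Y=-X$ for the Bernoulli law. For the semicircle law one can take $Y$ independent of $X$; this identity underlies the free zero bias transform of Goldstein and Kemp \cite{GK}.

Let $B_n=n^{-1/2}(\varepsilon_1+\cdots+\varepsilon_n)$ be a normalized sum of classical independent fair signs. If $X=B_n$ and $Y$ is obtained by reversing $\varepsilon_1$, then \eqref{equil} holds, so the law of $B_n$ is in $\CC$. This coupling charges every pair of consecutive atoms. Hence \eqref{hh} is strict for $k(v)=(v-s)_+$ when $s$ lies strictly between two consecutive atoms, and the function $D$ of this law is positive at every such $s$.
\end{remark}

We shall also need the following approximation.

\begin{lemma}\label{dense}
Every $\mu\in\CC$ is a weak limit of finitely supported members of $\CC$.
\end{lemma}

\begin{proof}
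For odd $m$, let $\beta_m\in\CC$ be the average of the laws of $B_{m^2}$ and $B_{2m^2}$. The atoms of the first law are nonzero rationals, while the nonzero atoms of the second are irrational. By Remark \ref{examples}, $D_{\beta_m}>0$ on $(-m,m)$.

First we reduce to compact support. For $L>1$, let $\gamma_L$ be the signed measure on $\{\pm\frac13,\pm1\}$ with the same moments of orders $0,\ldots,3$ as the restriction of $\mu$ to $\{|v|>L\}$. Then $\gamma_L\to0$ as $L\to\infty$, and $\alpha_L=\mu|_{[-L,L]}+\gamma_L$ is standard. For $s\geq1$ we have
\[
D_{\alpha_L}(s)=\int_{(-\infty,L]}K_s\,d\mu\geq0
\]
by \eqref{partial}. By reflection, $D_{\alpha_L}(s)\geq0$ for $s\leq-1$ as well. On $[-1,1]$, the functions $D_{\alpha_L}$ converge uniformly to $D_\mu\geq0$. The points $\pm\frac13,\pm1$ are atoms of $\beta_3$. So, for fixed $0<\epsilon<1$ and all large $L$, the measure $(1-\epsilon)\alpha_L+\epsilon\beta_3$ is positive and satisfies Theorem \ref{REP}(ii). These compactly supported members of $\CC$ approximate $\mu$ as $L\to\infty$ and then $\epsilon\to0$.

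Next let $\mu$ be supported in $[-L,L]$. By Carath\'eodory's theorem, for each $N\geq3$ there is a finitely supported probability measure $\omega_N$ on $[-L,L]$ with the same first $N$ moments as $\mu$. Then $\omega_N\to\mu$ weakly. The functions $K_s$, $|s|\leq L$, are uniformly bounded and equicontinuous on $[-L,L]$, so $D_{\omega_N}\to D_\mu$ uniformly there. Outside $[-L,L]$ we have $D_{\omega_N}=0$, by \eqref{refl}. If $m>L$ is odd, then $(1-\epsilon)\omega_N+\epsilon\beta_m\in\CC$ for all large $N$, and the lemma follows.
\end{proof}

\section{Central limit theorem}

We now identify $\CC$ with the class of central limits.

\begin{theorem}[Noncommutative central limit laws]\label{CLT}
Let $\nu$ be a compactly supported symmetric probability measure of variance one. For a probability measure $\mu$ on $\R$, the following are equivalent:
\begin{itemize}
\item[(i)] in some noncommutative probability space there is a successively independent sequence of self-adjoint operators $x_j$, each with law $\nu$, such that $\mu_n\to\mu$ weakly;
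\item[(ii)] in some noncommutative probability space there is a sequence of self-adjoint operators $x_j$, successively independent over a subalgebra $\N$, with
\[
\EN(x_j)=0,\qquad\EN(x_j^2)=1,\qquad\sup_j\|x_j\|<\infty,
\]
such that $\mu_n\to\mu$ weakly;
\item[(iii)] $\mu\in\CC$.
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first gives necessity, in a form that will also serve in Section \ref{secH}. It passes from divided differences to derivatives through \eqref{hh}, as does the mean value trace inequality of \cite{MJCFT}. Define the logarithmic averages
\[
\bar\mu_N=\Big(\sum_{n=1}^N\frac1n\Big)^{-1}\sum_{n=1}^N\frac{\mu_n}n .
\]

\begin{lemma}\label{nec}
Let $x_j$ be self-adjoint and successively independent over $\N$, with $\EN(x_j)=0$, $\EN(x_j^2)\leq1$ and $\|x_j\|\leq M$ for all $j$. Then $(\bar\mu_N)$ is tight. Each of its weak limit points $\mu$ is centered, has variance at most one, and satisfies \eqref{cx}. If $\EN(x_j^2)=1$ for all $j$, then $\mu\in\CC$.
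\end{lemma}

\begin{proof}
Put $y=S_n/\sqrt n$ and $x=x_{n+1}$. For bounded Borel $f$, independence gives $\tau(xf(y))=0$. If also $f\geq0$, it gives
\[
\tau(x^2f(y))=\tau\big(\EN(x^2)\EN(f(y))\big)\leq\tau(f(y)).
\]
By induction, $\mu_n$ is centered with variance at most one, which proves tightness. Let $\pi_n$ be the measure of Lemma \ref{std}(i) for $x$ and $y$. Its marginals are at most $\mu_n$, with equality if $\EN(x^2)=1$. Let $\varphi_n$ and $\psi_n$ be the Fourier transforms of $\mu_n$ and $\pi_n^\flat$, so that
\[
\varphi_n(t)=\tau(e^{ity}),\qquad\psi_n(t)=\int_0^1\tau\big(xe^{iuty}xe^{i(1-u)ty}\big)\,du .
\]
The functions $\varphi_n'$, $\varphi_n''$, $\psi_n$ and $\psi_n'$ are bounded in modulus by one.

Expand $e^{it(y+x/\sqrt n)}$ to second order by Duhamel's formula. The remainder has norm at most $|tM|^3/(6n^{3/2})$. The first order term has trace zero, and the second order term has trace
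\[
-\frac{t^2}n\int_0^1(1-u)\,\tau\big(xe^{iuty}xe^{i(1-u)ty}\big)\,du=-\frac{t^2}{2n}\psi_n(t),
\]
since the trace in the integrand is invariant under $u\mapsto1-u$. We apply this with $t\sqrt{n/(n+1)}=t-t/(2n)+O(n^{-2})$ in place of $t$. For fixed $t$, the result is
\begin{equation}\label{rec}
\varphi_{n+1}(t)-\varphi_n(t)=-\frac t{2n}\big(\varphi_n'(t)+t\psi_n(t)\big)+O(n^{-3/2}).
\end{equation}
The left side and the error term have bounded partial sums. So the logarithmic averages of $\varphi_n'(t)+t\psi_n(t)$ tend to zero for $t\neq0$.

Suppose that $\bar\mu_N\to\mu$ along a subsequence. The logarithmic averages of the $\pi_n$ are tight, so we may assume that they converge along it to an exchangeable measure $\pi$. The marginals of $\pi$ are at most $\mu$. Because the second moments are bounded by one, $\mu$ is centered with variance at most one, and the averages of $\varphi_n'(t)$ converge to $\varphi'(t)$, where $\varphi$ is the Fourier transform of $\mu$. Hence the Fourier transform of $\pi^\flat$ is $-\varphi'(t)/t$ for $t\neq0$. By \eqref{zb} with $g(v)=e^{itv}$, the same is true of $\rho_\mu$. Thus $\pi^\flat=\rho_\mu(s)\,ds$, and \eqref{hh} gives \eqref{cx}.

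If $\EN(x_j^2)=1$ for all $j$, then $\pi$ has mass one, so $\mu$ has variance $\int\rho_\mu=1$.
\end{proof}

The second lemma lets us pair the spectral values of a partial sum in any way we like. The next summand then pushes the two members of each pair apart. In this lemma and the next, $\nu$ is as in Theorem \ref{CLT}.

\begin{lemma}\label{ext}
Let $S\in\M$ be self-adjoint with law $\alpha$, and let the law of $(\Lambda,\Lambda')$ be a self-coupling of $\alpha$. Let $\zeta$ have law $\nu$ and let $\varepsilon$ be a fair sign, where $(\Lambda,\Lambda')$, $\zeta$ and $\varepsilon$ are independent. Then some noncommutative probability space containing $(\M,\tau)$ has a self-adjoint element $x$ with law $\nu$, independent of $\M$, such that $S+x$ has the law $\alpha^+$ of
\begin{equation}\label{step}
\frac{\Lambda+\Lambda'}2+\varepsilon\sqrt{\Big(\frac{\Lambda-\Lambda'}2\Big)^2+\zeta^2}\,.
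\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the law of $(\Lambda,\Lambda')$, and give $\mathfrak B=M_2(L^\infty(\Pi))$ its natural tracial state. The map $f(S)\mapsto\operatorname{diag}(f(\Lambda),f(\Lambda'))$ is a unital trace preserving embedding of $W^*(S)$ in $\mathfrak B$. Let $\M'$ contain $\M$ and $\mathfrak B$ with this identification, as in Lemma \ref{std}(ii). In $\M'\overline\otimes L^\infty(\nu)$ put
\[
x=u\otimes\zeta,\qquad u=\begin{pmatrix}0&1\\1&0\end{pmatrix}\in\mathfrak B .
\]
We have $u^2=1$, and the odd moments of $\nu$ vanish. So for $z\in\M$ and all integers $p\geq0$,
\[
\tau(x^pz)=\tau(u^pz)\,\E\zeta^p=\tau(z)\,\E\zeta^p .
\]
Hence $x$ has law $\nu$ and, by normality, $\tau(yz)=\tau(y)\tau(z)$ for all $y\in W^*(x)$. Finally,
\[
S+x=\begin{pmatrix}\Lambda&\zeta\\ \zeta&\Lambda'\end{pmatrix}\in M_2(L^\infty(\Pi\otimes\nu)),
\]
and the eigenvalues of this matrix are the two values of \eqref{step}.
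\end{proof}

The third lemma chooses the pairing. We label the spectral values by points of a target law and pair them according to a coupling from Theorem \ref{REP}. For $c>0$, write $c\cdot\sigma$ for the image of $\sigma$ under $v\mapsto cv$.

\begin{lemma}\label{steer}
Let $\sigma\in\CC$ have finite support. There is a sequence $\eta_n\to0$, depending only on $\sigma$ and $\nu$, with the following property. Every compactly supported probability measure $\alpha$ with second moment $n$ has a self-coupling for which the law $\alpha^+$ of \eqref{step} satisfies
\[
W(\alpha^+,\sqrt{n+1}\cdot\sigma)^2\leq W(\alpha,\sqrt n\cdot\sigma)^2+\eta_n .
\]
\end{lemma}

\begin{proof}
Choose a pair $(\Lambda,\xi)$ with marginals $\alpha,\sigma$ that maximizes $c=\E\Lambda\xi$. Then $|c|\leq\sqrt n$ and
\begin{equation}\label{Wc}
W(\alpha,\sqrt n\cdot\sigma)^2=2n-2\sqrt n\,c .
\end{equation}
Let $\alpha_v$ be the conditional law of $\Lambda$ given $\xi=v$, and let $g(v)$ be its mean. Draw $(\xi,\xi')$ from a fixed self-coupling of $\sigma$ as in Theorem \ref{REP}(iii). Given $(\xi,\xi')$, draw $\Lambda$ and $\Lambda'$ independently from $\alpha_\xi$ and $\alpha_{\xi'}$. The joint law is invariant under the exchange of primed and unprimed variables. In particular, the law of $(\Lambda,\Lambda')$ is a self-coupling of $\alpha$. Put
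\[
\varepsilon=\operatorname{sgn}(\xi-\xi'),\quad\Delta=\frac{|\xi-\xi'|}2,\quad m=\frac{\Lambda+\Lambda'}2,\quad\delta=\varepsilon\,\frac{\Lambda-\Lambda'}2 .
\]
By Corollary \ref{atoms}(iii), $\Delta\geq\Delta_0$ for a constant $\Delta_0>0$ depending only on $\sigma$, and
\begin{equation}\label{key}
\E\,\frac\delta\Delta=\E\,\frac{g(\xi)-g(\xi')}{\xi-\xi'}=\E\,\xi g(\xi)=c .
\end{equation}

The exchange fixes $(m,\delta)$ and reverses $\varepsilon$, so $\varepsilon$ is a fair sign independent of $(m,\delta)$. With $\zeta$ independent of everything else, the variable
\[
\Lambda^+=m+\varepsilon\sqrt{\delta^2+\zeta^2}
\]
therefore has law $\alpha^+$. Its second moment is $n+1$. Define the convex function $h(d)=\E\sqrt{d^2+\zeta^2}-d$ on $\R$. Since $\Lambda=m+\varepsilon\delta$, another use of the exchange gives
\begin{equation}\label{gain}
c^+:=\E\Lambda^+\xi=c+\E\,\varepsilon h(\delta)\xi=c+\E\,\Delta h(\delta).
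\end{equation}

As $d\to\infty$, we have $d\,h(d)\to\frac12$ and $d^2h'(d)\to-\frac12$. Thus
\[
\theta_n:=\sup_{d\geq\sqrt n\Delta_0}\max\Big\{\big|d\,h(d)-\tfrac12\big|,\ \big|d^2h'(d)+\tfrac12\big|\Big\}\longrightarrow0 .
\]
Bounding $h$ from below by its tangent at $d=\sqrt n\,\Delta$, we obtain
\begin{align*}
\Delta h(\delta)&\geq\frac{d\,h(d)-d^2h'(d)}{\sqrt n}+d^2h'(d)\frac\delta{n\Delta}\\
&\geq\frac{1-2\theta_n}{\sqrt n}-\frac\delta{2n\Delta}-\frac{\theta_n|\delta|}{n\Delta_0}.
\end{align*}
Now \eqref{key}, \eqref{gain} and the bound $\E|\delta|\leq\sqrt n$ yield
\[
c^+\geq\Big(1-\frac1{2n}\Big)c+\frac{1-(2+\Delta_0^{-1})\theta_n}{\sqrt n}.
\]
Since $\sqrt{n+1}\,(1-\frac1{2n})=\sqrt n+O(n^{-3/2})$ and $|c|\leq\sqrt n$, it follows that
\[
\sqrt{n+1}\,c^+\geq\sqrt n\,c+1-\eta_n/2,
\]
where $\eta_n\to0$ does not depend on $\alpha$. Therefore
\[
W(\alpha^+,\sqrt{n+1}\cdot\sigma)^2\leq2(n+1)-2\sqrt{n+1}\,c^+\leq2n-2\sqrt n\,c+\eta_n ,
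\]
and \eqref{Wc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CLT}]
Clearly (i) implies (ii). If $\mu_n\to\mu$, then $\bar\mu_N\to\mu$, so (ii) implies (iii) by Lemma \ref{nec}.

Assume (iii). By Lemmas \ref{dense} and \ref{std}(iii), there are finitely supported $\sigma_i\in\CC$ with $W(\sigma_i,\mu)\to0$. Choose integers $N_1<N_2<\cdots$ such that $N_{i+1}\geq iN_i$, and such that the sequence associated with $\sigma_i$ in Lemma \ref{steer} satisfies $\eta_n\leq1/i$ for $n\geq N_i$.

Start with classical independent variables $x_1,\ldots,x_{N_1}$ of law $\nu$. Suppose that $x_1,\ldots,x_n$ have been constructed in a space $\M_n$, where $N_i\leq n<N_{i+1}$. The law of $S_n$ is compactly supported and has second moment $n$. Lemma \ref{steer}, applied to $\sigma_i$, gives a self-coupling of it. Lemma \ref{ext} then gives $\M_{n+1}\supseteq\M_n$ and an element $x_{n+1}\in\M_{n+1}$ with law $\nu$, independent of $\M_n$. In the tracial inductive limit of the $\M_n$, the sequence $(x_j)$ is successively independent.

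Summing the estimates of Lemma \ref{steer} and dividing by $n$, we get
\begin{equation}\label{block}
W(\mu_n,\sigma_i)^2\leq\frac{N_i}n\,W(\mu_{N_i},\sigma_i)^2+\frac1i\qquad(N_i\leq n\leq N_{i+1}).
\end{equation}
All these laws have second moment one, so their mutual distances are at most two. Taking $n=N_{i+1}$ gives $W(\mu_{N_{i+1}},\sigma_i)^2\leq5/i$. Since $W(\sigma_i,\sigma_{i+1})\to0$, we deduce that $W(\mu_{N_i},\sigma_i)\to0$. So the right side of \eqref{block} tends to zero as $i\to\infty$, uniformly in $n$, and $W(\mu_n,\mu)\to0$. This proves (i).
\end{proof}

In particular, Corollary \ref{atoms} applies to every limit in Theorem \ref{CLT}. Such a limit has no atom of mass above $1/2$, and it is Gaussian as soon as its fourth moment is $3$.

\begin{remark}
The symmetry of $\nu$ cannot be dropped. Let $\nu$ be compactly supported, centered and of variance one, and let $r$ be the minimum of $\E\zeta\zeta'$ over its self-couplings. Then $r=-1$ exactly when $\nu$ is symmetric. Let the $x_j$ be successively independent with law $\nu$. By Lemma \ref{std}(i) and independence, the quantities $n^{-1}\tau(S_nf(x_{n+1})S_ng(x_{n+1}))$ define a self-coupling of $\nu$. Consequently
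\[
\tau(S_{n+1}^4)-\tau(S_n^4)=4n+2\tau(S_nx_{n+1}S_nx_{n+1})+\tau(x_{n+1}^4)\geq(4+2r)n .
\]
After rescaling, \eqref{sm} shows that weak convergence of $\mu_n$ implies convergence of moments. So every limit has fourth moment at least $2+r$. If $\nu$ is not symmetric, this excludes the Bernoulli law, and the limits form a proper subset of $\CC$. We do not determine that subset.
\end{remark}

\section{Hoeffding inequality}\label{secH}

Theorem \ref{CLT} turns the search for the best asymptotic tail bound into a scalar extremal problem. We solve it by the classical method of majorants, using a solution of Stein's equation when $t\geq1$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Define the continuous function
\[
H(t)=\begin{cases}
1,&t\leq-1,\\[4pt]
\dfrac34\Big(1-\dfrac t{\sqrt{t^2+8}}\Big),&-1\leq t\leq1,\\[12pt]
\dfrac{\phi(q)}{2\phi(q)+(t+q)\Phi(q)},\quad q=t-\dfrac2t,&t\geq1 .
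\end{cases}
\]
Since $\phi(q)=e^{2-2/t^2}\phi(t)$, we have
\begin{equation}\label{asym}
\lim_{t\to\infty}\frac{H(t)}{1-\Phi(t)}=\frac{e^2}2 .
\end{equation}
The same constant occurs in Bentkus's comparison of classical martingale tails with binomial tails \cite{BEN}.

\begin{theorem}[Extremal tails of central limits]\label{TAIL}
For every $t\in\R$,
\[
\max_{\mu\in\CC}\mu([t,\infty))=H(t).
\]
For $t\geq1$, the bound $\mu([t,\infty))\leq H(t)$ holds for every centered probability measure of finite variance that satisfies \eqref{cx}.
\end{theorem}

\begin{proof}
For $t\leq-1$, the Bernoulli law is extremal.

Next let $t\geq1$. The function
\[
R(v)=\frac{\Phi(v)}{\phi(v)}=\int_0^\infty e^{uv-u^2/2}\,du
\]
has positive derivatives of all orders and satisfies $R'(v)=vR(v)+1$. Let $g$ equal $R$ on $(-\infty,q]$, and let it equal the second order Taylor polynomial of $R$ at $q$ on $[q,\infty)$. Then $g'$ is positive and convex, and it grows at most linearly. By \eqref{zb} and \eqref{cx}, the function
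\[
w(v)=vg(v)-g'(v)+1
\]
satisfies $\int w\,d\mu\leq1$. The differential equation for $R$ gives
\[
w(v)=\tfrac12R'''(q)(v-q)_+^2+\tfrac12R''(q)(v-q)_+^3 ,
\]
so $w$ is nonnegative and nondecreasing. Since $t(t-q)=2$,
\[
w(t)=tR(q)+R'(q)+1=(t+q)R(q)+2=1/H(t).
\]
Markov's inequality now gives $\mu([t,\infty))\leq H(t)$.

To see that the bound is attained, put $c=(t+q)H(t)/\phi(q)\geq0$ and
\begin{equation}\label{extremal}
\lambda_t=c\,\chi_{(-\infty,q)}(v)\phi(v)\,dv+H(t)(\delta_q+\delta_t).
\end{equation}
This is a centered probability measure. The function $\rho_{\lambda_t}$ equals $c\phi$ on $(-\infty,q)$, equals $tH(t)=2H(t)/(t-q)$ on $(q,t)$, and vanishes on $(t,\infty)$. It is therefore the density of $\pi^\flat$ for the self-coupling $\pi$ that is diagonal on $(-\infty,q)$ and exchanges the two atoms. In particular $\lambda_t$ has variance one, and $\lambda_t\in\CC$ by Theorem \ref{REP}.

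Finally let $|t|\leq1$. Let $z_\pm=(t\pm\sqrt{t^2+8})/2$ be the roots of $v(v-t)=2$, so that $z_-<t<z_+$. Put
\[
p_\pm=\frac14\Big(1\mp\frac{3t}{\sqrt{t^2+8}}\Big)\geq0,\qquad\lambda_t=p_-\delta_{z_-}+\tfrac12\delta_t+p_+\delta_{z_+}.
\]
This probability measure is centered. The function $\rho_{\lambda_t}$ equals $2p_-/(t-z_-)$ on $(z_-,t)$, equals $2p_+/(z_+-t)$ on $(t,z_+)$, and vanishes outside $[z_-,z_+]$. Pairing both outer atoms with the middle one shows that $\lambda_t\in\CC$. Moreover $\lambda_t([t,\infty))=1-p_-=H(t)$.

For the upper bound, consider the cubics
\[
P(v)=(v-z_-)^2(A-Bv),\qquad Q(v)=1+C(v-t)(v-z_+)^2,
\]
where $A,B,C$ are determined by $P(t)=P(z_+)=1$ and $Q(z_-)=0$. Then $B,C>0$, so $P\geq0$ on $(-\infty,t]$ and $Q\geq1$ on $[t,\infty)$. The difference $Q-P$ vanishes at $z_-,t,z_+$, whence
\[
Q(v)-P(v)=(B+C)(v-t)\big(v(v-t)-2\big).
\]
Thus $P-2(B+C)K_t$ equals $P$ to the left of $t$ and $Q$ to the right of $t$, and it majorizes $\chi_{[t,\infty)}$. Every $\mu\in\CC$ has $D_\mu(t)\geq0$ and the same first three moments as $\lambda_t$. Therefore
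\[
\mu([t,\infty))\leq\int P\,d\mu=\int P\,d\lambda_t=\tfrac12+p_+=H(t).\qedhere
\]
\end{proof}

By Theorem \ref{CLT}, the laws \eqref{extremal} are central limits of successively independent symmetries of trace zero, although they are not symmetric for $t>1$. They show that the following asymptotic form of the Hoeffding inequality of \cite{SM} is optimal.

\begin{corollary}[Asymptotic Hoeffding inequality]\label{HOE}
Let $x_j$ be self-adjoint and successively independent over $\N$. Suppose that $\EN(x_j)=m$ and $a_j\leq x_j\leq b_j$ for real numbers $m,a_j,b_j$ with $b_j-a_j\leq2$. Then for every $t\geq1$,
\[
\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\Prob\big(S_n-nm\geq t\sqrt n\big)\leq H(t),
\]
and consequently
\[
\liminf_{n\to\infty}\Prob\big(S_n-nm\geq t\sqrt n\big)\leq H(t).
\]
In neither inequality can $H(t)$ be replaced by a smaller number, even when $\N=\mathbb C1$ and the $x_j$ are symmetries of trace zero.
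\end{corollary}

\begin{proof}
Applying $\EN$ to $(x_j-a_j)(b_j-x_j)\geq0$, we get
\[
\EN\big((x_j-m)^2\big)\leq(m-a_j)(b_j-m)\leq1 .
\]
Also $\|x_j-m\|\leq2$, so Lemma \ref{nec} applies to the variables $x_j-m$. Choose a subsequence along which $\bar\mu_N([t,\infty))$ tends to its upper limit and $\bar\mu_N$ converges weakly to some $\mu$. Since $[t,\infty)$ is closed, that upper limit is at most $\mu([t,\infty))$, which is at most $H(t)$ by Theorem \ref{TAIL}.

For optimality, let $t'>t$. Theorem \ref{CLT} provides successively independent symmetries of trace zero with $\mu_n\to\lambda_{t'}$. For them,
\[
\liminf_{n\to\infty}\Prob(S_n\geq t\sqrt n)\geq\lambda_{t'}((t,\infty))\geq H(t').
\]
Now let $t'$ decrease to $t$.
\end{proof}

\begin{remark}
The averaging in \eqref{rec} uses the whole sequence $(\mu_n)$. We do not claim that subsequential limits of $(\mu_n)$ lie in $\CC$, or that $H(t)$ bounds the tail for each fixed $n$.
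\end{remark}

For commuting variables, Bentkus and Dzindzalieva \cite{BD} proved that independent fair signs and real coefficients with $\sum c_j^2\leq1$ satisfy
\[
\Prob\Big(\sum_jc_j\varepsilon_j\geq t\Big)\leq c_*(1-\Phi(t)),\qquad c_*=\frac1{4(1-\Phi(\sqrt2))}\approx3.178,
\]
and that $c_*$ is optimal. At $t=\sqrt2$ their bound is $1/4$, whereas
\[
H(\sqrt2)=\frac1{2+\sqrt\pi}=0.265\ldots.
\]
Corollary \ref{HOE} and \eqref{asym} thus show that their inequality does not extend to the noncommutative setting.

\begin{corollary}
There is a successively independent sequence of symmetries of trace zero such that $\Prob(S_n\geq\sqrt{2n})>0.26$ for all large $n$. If
\[
\Prob(S_n\geq t\sqrt n)\leq c\,(1-\Phi(t))
\]
holds for all $n$, all $t$ and all successively independent sequences of symmetries of trace zero, then $c\geq e^2/2$.
\end{corollary}

\end{document}
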